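# What it costs to buy from the cheapest firm: sharp bounds for decentralized pricing in the resource allocation problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pricing mechanism of Vorontsova, Gasnikov, Ivanova and Nurminsky, firms adjust their own prices by a subgradient step and a Center always orders from the cheapest. We let every order be paid at the quoted price, and compare the Center with a planner who faces the same firms but knows their costs and the future demand. For zero initial prices, and up to terms that vanish with the step size, we find the following worst-case ratios. 1) For constant demand and quadratic costs, the ratio of the bills is $4/3$. 2) For varying demand and quadratic costs it is $4$, even if the only variation is that the Center skips some years. 3) If the set of bidders also varies, then for polynomial costs of degree at most $d+1$ with nonnegative coefficients it is $r^{-(d+1)}$, where $r\in(0,1)$ solves $r+r^d=1$. 4) For varying demand, with all $n$ firms bidding and arbitrary increasing strongly convex costs, the ratio of the highest prices is $H_n=1+\frac12+\dots+\frac1n$. In online routing and load balancing, the constants $4$ and $H_n$ come from restrictions on which resource may serve which request. In 2) and 4) there are no such restrictions, and the loss arises because prices fall back at different speeds.

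**Keywords:** Walrasian equilibrium, decentralized pricing, subgradient method, competitive ratio, water-filling

**Mathematics Subject Classification:** 91B24, 90C25, 68W27

## Introduction

We study the mechanism of [1, §4], in which each firm quotes a price, the Center orders from the cheapest firms, and each firm moves its price in proportion to the excess of its order over its output. Work on this mechanism and its relatives [1, 2, 3] concerns the speed of convergence to equilibrium. We ask whether the Center's own rule serves the Center. An order placed today raises tomorrow's price, so the lowest quote need not be the best one to accept. How much can be lost by always accepting it?

The material is arranged in five sections.

Section 1 defines the Center's bill and proves a comparison lemma for prices. Its proof adapts the invariants used for the greedy strategy in cup games [4].

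Section 2 treats constant demand, as in [1]. At equilibrium our question is that of selfish routing on parallel links, with marginal costs as latencies. There the loss is $4/3$ for affine latencies and an explicit constant $\alpha_d$ for degree $d$ [5, 6, 7]. We show that $\alpha_d$ also bounds the whole adjustment process, at every horizon and against orders that change over time.

Section 3 contains the main results and lets demand vary. If production is switched off, so that prices never fall, we obtain the online routing model of Harks, Heinz and Pfetsch [8]. They show that the greedy rule is $4$-competitive for affine prices on any network and *optimal* on parallel arcs. The constant $4$ is exact when requests have different admissible resources [9]. We show that, once prices can fall, the full factor $4$ appears on parallel arcs that are all admissible at all times. It does so even for costs $a_kx^2/2$, whose equilibrium involves no loss. For varying sets of bidders we find the exact factor for every degree.

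With costs $a_kx^2/2$ and indivisible constant orders, the Center faces a rebounding bandit [10]. For that model the greedy rule is optimal when the arms are identical, and [10] gives additive bounds otherwise. A constant-factor guarantee for a related reward-maximization model is proved in [11]. We know of no earlier sharp ratios for the present problem.

Section 4 concerns the highest price ever quoted. The factor $H_n$ is familiar from load balancing with restricted assignments [12]; see [13] for a general theory of water-filling in that setting. Here it is again sharp without restrictions.

Section 5 gives numerical values, a small example and the case that remains open.

Three features of the model should be kept in mind. First, [1] does not specify payments, and we treat an order as a contract at the quoted price, filled from later output. Second, firms follow the subgradient rule whatever the buyer does. Third, the planner knows the future, and we do not claim that every rule without foresight suffers the same losses.

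## 1. The resource allocation problem from the Center's point of view

There are $n$ firms with increasing, $\mu$-strongly convex costs $f_k$ on $[0,\infty)$. The supply of firm $k$ is
$$x_k(p)=\operatorname*{argmax}_{x\ge0}\{px-f_k(x)\}.$$
It is nondecreasing and $1/\mu$-Lipschitz, and $x_k(0)=0$. Put
$$S(p)=\sum_kx_k(p),\qquad \pi_k(p)=\int_0^px_k(u)\,du=px_k(p)-f_k(x_k(p))+f_k(0).$$
For an integer $d\ge1$, let $\mathcal F_d$ be the class of such costs that are polynomials of degree at most $d+1$ with nonnegative coefficients.

A *plan* specifies, for each year $t=0,\dots,N-1$, a volume $C_t\in[0,C]$ and a nonempty set $E_t$ of bidders. Tenders are *open* if every $E_t$ contains all firms, and *restricted* if the sets are arbitrary. *Orders* are vectors $z^t\ge0$ supported on $E_t$ with $\sum_kz_k^t=C_t$. They generate the prices
$$q^0=0,\qquad q_k^{t+1}=\big[q_k^t-h\big(x_k(q_k^t)-z_k^t\big)\big]_+ .\tag{1}$$
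**Throughout, $0<h\le\mu$.** In [1] the step $h$ is proportional to the required accuracy, so small $h$ is the case of interest. The bill and the highest price are
$$W(z)=\sum_{t<N}\langle q^t,z^t\rangle,\qquad \operatorname{Peak}(z)=\max_{t\le N}\max_kq_k^t .$$

We reserve $y$ for *lowest-price orders* and $p$ for the prices they generate. Thus $y^t$ is supported on $\operatorname{Argmin}_{k\in E_t}p_k^t$, with ties split arbitrarily. For open tenders and $C_t\equiv C$ this is the mechanism of [1]. The letters $z,q$ refer to the *planner*, who places arbitrary orders for the same plan in a separate copy of the market.

A factor $\bar\rho$ is *sharp* for a class of markets if the following holds for each $\rho\in(0,\bar\rho)$. There are firms in the class and $\delta>0$ such that, for every sufficiently small $h$, some plan in the class with $C=1$ and some orders $z$ satisfy
$$W(y)\ge\rho W(z)+\delta N$$
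however ties are split. For highest prices we require $\operatorname{Peak}(y)\ge\rho\operatorname{Peak}(z)+\delta$ instead.

Since $h\le\mu$, the map $u\mapsto u-hx_k(u)$ is nondecreasing, $1$-Lipschitz and zero at zero. Hence the projection in (1) is never active. In particular, $q_k^t/h$ is the volume ordered from firm $k$ and not yet produced.

Writing $x=x_k(q_k^t)$ and $z=z_k^t$, we have
$$\pi_k(q_k^{t+1})-\pi_k(q_k^t)\le hx(z-x)+\frac{h^2}{2\mu}(z-x)^2\le\frac h2(z^2-x^2).$$
Summing over $t$ gives $\sum_tx^2\le\sum_tz^2$. Since $(z-x)^2\le z^2+x^2$ and $\|z^t\|_2\le C$, we obtain the first lemma.

**Lemma 1.** *All orders satisfy* $\sum_{t<N}\sum_k\big(z_k^t-x_k(q_k^t)\big)^2\le2NC^2$.

The next lemma is used in Sections 2 and 4.

**Lemma 2.** *Let tenders be open, and suppose $\max_kq_k^t-\min_kq_k^t\le Q$ for all $t$. Then for all $t$*
$$\min_kp_k^t\le\frac1n\sum_kq_k^t+(H_n-1)(Q+2hC).$$

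**Proof.** Let $e^t=p^t-q^t$. Then
$$e_k^{t+1}\le[e_k^t]_++h(y_k^t-z_k^t).\tag{2}$$
Put $G=Q+2hC$, $H_0=0$ and $u_j=G\sum_{i=1}^jH_{n-i}$. We show by induction on $t$ that $\sum_{k\in I}e_k^t\le u_{|I|}$ for every set $I$ of firms. This is clear for $t=0$. As $u_j$ is nondecreasing, the hypothesis also holds with $[e_k^t]_+$ in place of $e_k^t$.

Let $|I|=j$. If $j=n$, or if $y^t$ vanishes on $I$, then (2) gives the step. Otherwise $m=n-j\ge1$ and $I$ contains a cheapest firm $l$. Put $a=[e_l^t]_+$ and $\sigma=\sum_{k\in I}[e_k^t]_+$. Every firm $i$ has $[e_i^t]_+\ge a-Q$. The hypothesis for $I\setminus\{l\}$ and for the full set gives
$$\sigma\le u_{j-1}+a,\qquad \sigma+m(a-Q)\le u_n .$$
Add $m$ times the first inequality to the second. Using $H_0+\dots+H_{m-1}=mH_m-m$, we get
$$(m+1)\sigma\le mu_{j-1}+u_n+mQ=(m+1)u_j-2mhC .$$
Thus $\sigma+hC\le u_j$, and (2) completes the step. The lemma is the case $j=n$, since $u_n=nG(H_n-1)$. ∎

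## 2. The Center's bill under constant demand

Let $f_k\in\mathcal F_d$, let tenders be open, and let $C_t\equiv C>0$. Put
$$\kappa=(d+1)^{-1/d},\qquad\beta=\frac{d\kappa}{d+1},\qquad\alpha_d=\frac1{1-\beta}.$$
We need two numerical facts:
$$\kappa\ge\tfrac12,\qquad\beta+\tfrac49(1-\beta)\ge\kappa.\tag{3}$$
The first is $d+1\le2^d$. The second is equivalent to $1/\kappa\ge1+\frac5{4(d+1)}$. It follows from $1/\kappa\ge1+\frac{\ln(d+1)}d$ and $\frac{d+1}d\ln(d+1)\ge2\ln2>\frac54$.

### 2.1. Upper estimate

Consider a common price that moves by
$$P_0=0,\qquad P_{t+1}=P_t+\Delta_t,\qquad\Delta_t=\frac hn\big(C-S(P_t)\big).$$
The update map is nondecreasing and fixes the equilibrium price. Hence $S(P_t)\le C$ and $0\le\Delta_t\le hC$. The orders $x_k(P_t)+\Delta_t/h$ are feasible and give every firm the price $P_t$. Lemma 2 with $Q=0$ yields
$$W(y)\le C\sum_{t<N}P_t+2H_nhC^2N.\tag{4}$$

Now let $z$ be any orders. Set $\lambda=P_N$ and $U=\sum_k\max_{u\ge0}(\lambda-u)x_k(u)$. Substitute $z_k^t=x_k(q_k^t)+(q_k^{t+1}-q_k^t)/h$ into $\sum_{t,k}(\lambda-q_k^t)z_k^t$, and use
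$$2(\lambda-q)(q'-q)=(\lambda-q)^2-(\lambda-q')^2+(q'-q)^2.$$
Together with Lemma 1, this gives
$$W(z)\ge N\lambda C-\frac{n\lambda^2}{2h}-NU-hC^2N.\tag{5}$$

The quantity $U$ is the one used in the static analysis [7]. We need a finer bound on it. Let $f_k'(x)=\sum_{j=0}^db_jx^j$ and $X=x_k(\lambda)$. Then
$$\pi_k(\lambda)=\sum_j\frac j{j+1}b_jX^{j+1}\le\frac d{d+1}\lambda X.$$
If $(\lambda-u)x_k(u)>0$, then $x_k(u)=\theta X$ with $0<\theta\le1$, and
$$(\lambda-u)x_k(u)=\sum_{j\ge1}b_jX^{j+1}\theta(1-\theta^j)\le\kappa\,\pi_k(\lambda),$$
because $\theta(1-\theta^j)\le\frac j{j+1}(j+1)^{-1/j}\le\frac j{j+1}\kappa$. Therefore
$$U\le\kappa\int_0^\lambda S(u)\,du\le\beta\lambda C.\tag{6}$$

Put $A=\frac nh\sum_{t<N}\Delta_t^2>0$ and $D=\sum_{t<N}(\lambda-P_t)$. By monotonicity of $S$,
$$\int_0^\lambda S(u)\,du\le\sum_{t<N}S(P_{t+1})\Delta_t\le\sum_{t<N}S(P_t)\Delta_t+hC^2=\lambda C-A+hC^2.$$
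So by (6), $U'=U-hC^2$ satisfies both $U'\le\kappa(\lambda C-A)$ and $U'\le\beta\lambda C$. The Cauchy–Schwarz inequality gives
$$NA\ge\frac{n\lambda^2}h,\qquad DA\ge\frac nh\Big(\sum_{t<N}\sqrt{\lambda-P_t}\,\Delta_t\Big)^2\ge\frac{4n\lambda^3}{9h},$$
where the last sum was bounded below by $\int_0^\lambda\sqrt{\lambda-u}\,du$. Using (3), we obtain
$$
\begin{aligned}
N(\beta\lambda C-U')+(1-\beta)CD&\ge\frac{n\lambda^2}{hA}\Big(\beta\lambda C-U'+\tfrac49(1-\beta)\lambda C\Big)\\
&\ge\frac{n\lambda^2}{hA}(\kappa\lambda C-U')\ge\frac{n\lambda^2}{2h}.
\end{aligned}
$$
Inserting this into (5) gives
$$W(z)\ge(1-\beta)C\sum_{t<N}P_t-2hC^2N.\tag{7}$$

### 2.2. Lower estimate

We use Pigou's example, as in [6]. Take $C=1$, $f_1'(x)=x^d+\eta x$ and $f_2'(x)=1+\eta x$, with $\eta>0$ small. The constant orders $z=(\kappa,1-\kappa)$ keep $q_k^t\le f_k'(z_k)$. Hence $W(z)\le(1-\beta+\eta)N$.

Under lowest-price orders $p_k^t\le f_k'(1)$, so each output is at most $1$. Each price therefore moves by at most $h$ per year. When the prices differ, the lower does not fall and the higher does not rise. Thus $|p_1^t-p_2^t|\le2h$.

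If $p_1^t+p_2^t\le2-2h$, both prices are at most $1$, and their sum grows by at least $h(1-x_1(1))>0$. In any year the sum falls by at most $h$. So both prices are at least $1-3h$ from some year on, and this year can be chosen independently of the ties. Let $N$ be large and $\eta$ small. Together with (4) and (7), this proves the following.

**Theorem 1.** *For costs in $\mathcal F_d$, open tenders and constant demand, all $N$ and all orders $z$ satisfy*
$$W(y)\le\alpha_dW(z)+2(\alpha_d+H_n)hC^2N.$$
*The factor $\alpha_d$ is sharp, already for two firms. In particular $\alpha_1=4/3$.*

Under constant demand, then, the adjustment process adds nothing to the worst-case factor of its equilibrium.

## 3. The Center's bill under varying demand

Let $r\in(0,1)$ solve $r+r^d=1$, and put
$$s=r^d=1-r,\qquad\rho_d=r^{-(d+1)}=\frac1{rs}.$$
Note that $s\le r$ and $\rho_1=4$.

### 3.1. Upper estimate

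Let $f_k\in\mathcal F_d$, and allow any plan. As in [7, 8], the lowest-price rule enters only through the inequality $\langle p^t,y^t\rangle\le\langle p^t,z^t\rangle$. The memory of prices is handled by a potential.

Define
$$\gamma=\frac{d+1}{d/r+r^{-d}},\qquad\psi(\xi)=\gamma(\xi+\xi^d)-\xi^{d+1},\qquad B=\psi(r)=\gamma-\frac1{\rho_d}.$$
The function $\psi'(\xi)/\xi^d=\gamma(d/\xi+\xi^{-d})-(d+1)$ decreases and vanishes at $r$. Hence $B=\max_{\xi\ge0}\psi(\xi)$. In particular $\gamma^2=\psi(\gamma^{1/d})\le B<\gamma$, so $\gamma<1$.

Fix a firm and drop its index. Let
$$w=[\gamma p-q]_+,\qquad\Phi(p,q)=\tfrac12w^2+\tfrac12(B-\gamma^2)p^2\ge0.$$
Then $\Phi_q=-w$ and $0\le\Phi_p=\gamma w+(B-\gamma^2)p\le Bp$. We claim that
$$w\,x(q)\le\Phi_p\,x(p).\tag{8}$$
This is clear if $w=0$. Otherwise $q=\xi^dp$ with $0\le\xi<1$, and $\Phi_p=Bp-\gamma q$. Since $f'(\xi X)\ge\xi^df'(X)$ for all $X\ge0$, we have $x(q)\le\xi x(p)$. Finally $\Phi_p-\xi w=p\,(B-\psi(\xi))\ge0$, which proves (8).

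In one year $p$ and $q$ change by $ha$ and $hb$, where $a=y-x(p)$ and $b=z-x(q)$. By (8),
$$
\begin{aligned}
\frac{\Phi(p+ha,q+hb)-\Phi(p,q)}h&\le\Phi_pa-wb+\frac h2\big((\gamma a-b)^2+(B-\gamma^2)a^2\big)\\
&\le Bpy-(\gamma p-q)z+h(a^2+b^2).
\end{aligned}
$$
Sum over firms and years, and apply Lemma 1 to both $y$ and $z$:
$$0\le BW(y)-\gamma\sum_t\langle p^t,z^t\rangle+W(z)+4hC^2N.$$
Since $\sum_t\langle p^t,z^t\rangle\ge W(y)$ and $\gamma-B=1/\rho_d$, we have the following bound.

**Theorem 2.** *For costs in $\mathcal F_d$, any number of firms and any plan, with open or restricted tenders, all orders $z$ satisfy*
$$W(y)\le\rho_d\big(W(z)+4hC^2N\big).$$

### 3.2. Markets with separated time scales

The lower estimates are built in a limiting model. Give each firm a positive integer *rank*; a higher rank means that its price falls much more slowly. The state is the pair $(p,q)$ of the Center's and the planner's price vectors. A *scenario* is a finite sequence of operations of two kinds.

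- **Purchase** of a volume $v>0$ from a set $E$. Each $p_k$ with $k\in E$ becomes $\max\{p_k,\ell\}$, where the *level* $\ell$ solves $\sum_{k\in E}[\ell-p_k]_+=v$. This is water-filling. The vector $q$ becomes $q+\zeta$, for a chosen $\zeta\ge0$ supported on $E$ with sum $v$. The Center pays the increase in $\frac12\|p\|_2^2$, and the planner pays the increase in $\frac12\|q\|_2^2$.
- **Pause** with real parameters $j,\tau>0$. In both vectors, prices of rank below $j$ become zero and prices of rank above $j$ stay fixed. Prices of rank $j$ follow $\dot u=-u^{1/d}$ for time $\tau$, staying at zero if they reach it.

A *reset at rank $i$* is a pause with $j=i+\frac12$. It zeroes the prices of rank at most $i$ and changes nothing else. A purchase can be interrupted by scaling down $v$ and $\zeta$, which lowers the planner's payment. Multiplying volumes by $L$ and pause lengths by $L^{1-1/d}$ multiplies prices by $L$ and payments by $L^2$.

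**Lemma 3.** *Fix a scenario starting from the zero state, and $\delta>0$. There are costs in $\mathcal F_d$, of the form $a_kx^2/2$ if $d=1$, and a number $T$ with the following property. For all sufficiently small $h$ there are a plan with $C_t\in\{0,1\}$ and $N\le T/h$, and orders $z$, such that*
$$hW(y),\quad hW(z),\quad\operatorname{Peak}(y),\quad\operatorname{Peak}(z)$$
*are within $\delta$ of the corresponding payments and highest prices in the scenario, however ties are split. Tenders are open if every purchase uses all firms.*

**Proof.** For $0<\eta<1$, let $\chi_\eta$ be the inverse of $u\mapsto u^d+\eta u$. Give a firm of rank $i$ the marginal cost $(x/\eta^i)^d+\eta\,x/\eta^i$, so that its supply is $\eta^i\chi_\eta(p)$. Replace a purchase by $\lfloor v/h\rfloor$ years with $C_t=1$, $E_t=E$ and $z^t=\zeta/v$. Replace a pause by $\lfloor\tau\eta^{-j}/h\rfloor$ years with $C_t=0$.

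All prices are bounded by the total volume of the scenario, so all outputs are $O(\eta)$. We check convergence operation by operation, letting first $h\to0$ and then $\eta\to0$.

During a purchase, production lowers each price by $O(\eta)$ in total. Let $\bar p$ be the prices at its start, and let $v_k$ be $h$ times the total order placed by the Center with firm $k$. Then $\sum_kv_k=v+O(h)$. If $v_k>0$, the last year in which firm $k$ receives an order shows that
$$\bar p_k+v_k\le\bar p_l+v_l+O(\eta+h)\qquad\text{for all }l\in E.$$
In the limit these conditions have water-filling as their only solution. By compactness the convergence is uniform over the splitting of ties. The scaled payment is $\sum_k(\bar p_kv_k+v_k^2/2)+O(\eta+h)$. The planner's prices and payment converge in the same way, with $\zeta_k$ in place of $v_k$. No price during the purchase exceeds its final value by more than $O(\eta)$.

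During a pause, prices only fall. A price of rank $i$ follows Euler's scheme for $\dot u=-\eta^{i-j}\chi_\eta(u)$ on $[0,\tau]$, and this scheme does not expand initial errors. As $\eta\to0$, the function $\chi_\eta(u)$ increases to $u^{1/d}$, uniformly on bounded sets. This gives the three stated cases.

It remains to fix a sufficiently small $\eta$. ∎

For a given $\rho>0$, define the *balance* of a scenario as
$$\rho\cdot(\text{planner's payment})-(\text{Center's payment}).$$
By Lemma 3, a factor $\bar\rho$ is sharp if for each $\rho<\bar\rho$ some scenario from the zero state has negative balance.

### 3.3. Lower estimate for open tenders

Let $d=1$, fix $0<\rho<4$, and put $g=(4-\rho)/8$. In this subsection all purchases use all firms and all pauses are resets. The idea is to use fast firms repeatedly to raise the Center's prices at slow firms, while the planner keeps the slow firms in reserve.

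Call a number $a$ *attainable* if there are a finite set of ranked firms, the *core*, and a constant $K\ge0$ with the following property. For any number $m\ge1$ of further firms of higher rank, the *outsiders*, there is a scenario from the zero state in which:

1. every reset is at a rank of the core, and the planner never orders from outsiders;
2. the Center's prices never exceed $1$, and all equal $1$ at the end;
3. the balance is at most $am+K$.

By condition 2, the level never exceeds $1$. So the scenario runs unchanged in the presence of additional firms of higher rank with $p_k\ge1$, and it does not affect them.

*The number $2\rho$ is attainable.* Take a core of one firm. Alternate purchases of volume $2$, which the planner places with this firm, and resets of the core. Stop at the moment the level reaches $1$; all the Center's prices then equal $1$. Each complete purchase gives the outsiders a volume of at least $1$, so there are at most $m+1$ purchases. Each costs the planner at most $2$.

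*An attainable $a<g$ gives a negative balance.* After its scenario, purchase the volume $m/2$, which the planner spreads evenly over the outsiders. The planner pays $m/8$ and the Center pays at least $m/2$. The total balance is at most $(a-g)m+K$, which is negative for large $m$.

*An attainable $a\ge g$ can be improved.* Let its core have $n_0$ firms. Fix $0<\varepsilon<1/2$ and a large integer $c$. Enlarge the core by a group $\Gamma$ of $c$ firms with one new rank, above the old core and below the outsiders.

First run the old scenario, treating $\Gamma$ and the $m$ outsiders together as its outsiders. This has balance at most $a(c+m)+K$. Then repeat the following cycle, stopping at the moment the level reaches $1+\varepsilon$:

- purchase the volume $c/2$, which the planner spreads evenly over $\Gamma$;
- reset the enlarged core;
- run the old scenario with $\Gamma$ as its outsiders.

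At the start of each cycle, the Center's prices equal $1$ on the enlarged core and lie in $[1,1+\varepsilon]$ on the outsiders. The planner's prices on $\Gamma$ are zero. Hence a complete cycle has balance at most $(a-g)c+K$, and this bound is nonnegative.

In the purchase that opens a complete cycle, the core absorbs at most $\varepsilon(c+n_0)$. The outsiders therefore receive at least $c/2-\varepsilon(c+n_0)>0$, and they can absorb only $\varepsilon m$ in total. So the number of complete cycles is at most
$$\frac{\varepsilon m}{c/2-\varepsilon(c+n_0)}.$$
The final, interrupted purchase adds at most $\rho c/8$ to the balance. It leaves all the Center's prices equal to $1+\varepsilon$. After rescaling by $1/(1+\varepsilon)$, we see that
$$\frac1{(1+\varepsilon)^2}\left(a+\varepsilon\,\frac{(a-g)c+K}{c/2-\varepsilon(c+n_0)}\right)$$
is attainable.

Suppose that all attainable numbers were at least $g$, and let $a^*$ be their infimum. Letting $c\to\infty$ and then $a\to a^*$ gives
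$$a^*\le\frac1{(1+\varepsilon)^2}\left(a^*+\frac{2\varepsilon(a^*-g)}{1-2\varepsilon}\right)=a^*-2g\varepsilon+O(\varepsilon^2).$$
This is false for small $\varepsilon$. Hence some $a<g$ is attainable, and we have proved the next theorem.

**Theorem 3.** *For quadratic costs, the factor $4$ in Theorem 2 is sharp. This holds even for open tenders, costs $f_k(x)=a_kx^2/2$ and plans with $C_t\in\{0,1\}$.*

For these costs the stationary bill $\sum_kz_kf_k'(z_k)$ is twice the production cost, so the Walrasian allocation minimizes it. The whole factor $4$ is created by the adjustment of prices.

### 3.4. Lower estimate for restricted tenders

Let $d\ge1$ and fix $0<\rho<\rho_d$. The construction follows the equality case of (8): while a price falls, the planner keeps ordering so as to maintain $q=sp$.

Consider any state and a set of *target* firms with $\sum[1-p_k]_+\ge V$, the sum being over the targets. A *delivery* of $V$ is a scenario that water-fills the total volume $V$ into the Center's prices at the targets. It may use finitely many new firms, with zero initial prices and ranks below those of all firms already present. It must leave all other prices of the firms already present unchanged. Only the order of ranks matters, so lower ranks are always available.

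The *cost* of a delivery is its balance with the Center's payments to the targets omitted. Call $e$ a *rate* if, for some $K\ge0$, every such delivery can be made at cost at most $eV+K$. By scaling, a delivery below a ceiling $L\le1$ in place of $1$ then costs at most $eLV+K$. A negative rate gives a negative balance: take $V$ large and targets with zero prices.

The number $2\rho$ is a rate. Indeed, purchase the volume $2$ from the targets and one new firm, with the planner using only the new firm. Repeat with further new firms, and stop when the targets have received $V$. The level never exceeds $1$, so each complete purchase delivers at least $1$. The cost is at most $2\rho(V+1)$.

Suppose $e\ge0$ is a rate. Fix large integers $J$ and $c$. We build a delivery from groups of $c$ new firms, each group having its own rank, increasing in the order in which the groups are discarded. Using the rate $e$, bring $J$ groups to the prices $p=1/J,2/J,\dots,1$, keeping $q=0$. The cost of this does not depend on $V$. Then repeat the following cycle, each time adding an unused group at $p=q=0$.

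1. Let $\Gamma$ be the group at $p=1$. Purchase $sc$ from $\Gamma$ and the targets. The planner spreads its order evenly over $\Gamma$, so that $q=s$ there. The Center's order goes to the targets. Stop as soon as they have received $V$ in total.
2. For $i=J-1,\dots,1$, pause at the rank of $\Gamma$ until its price $p$ equals $i/J$. Write its price $q$ as $si/J-\delta_i$. Purchase $c\delta_i$ from $\Gamma$ and the group at $p=(i-1)/J$. The planner uses $\Gamma$ and restores $q=si/J$. The Center's order goes to the other group.
3. Discard $\Gamma$, and put $\delta_J=0$. For $i=1,\dots,J$, use the rate $e$ to raise the group at $p=(i-1)/J+\delta_i$ to $p=i/J$.

Purchases of zero volume are omitted. For the cycle to work as described, we need $0\le\delta_i\le1/J$.

Each pause in step 2 starts with $q=sp$. Since $s\le r=s^{1/d}$, we have $\frac{d}{d\tau}(sp)\ge-(sp)^{1/d}$. By comparison $q\le sp$ throughout the pause, and so $\delta_i\ge0$. Also $dq/dp=(q/p)^{1/d}\le1$, so $q$ falls by at most $1/J$. This fall equals $\delta_i+s/J$, which gives $\delta_i\le1/J$.

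During the same pause $q/p=s+O(1/i)$. Hence $J\delta_i\to r-s$ as $i\to\infty$, uniformly in $J>i$. It follows that
$$\sum_i\frac iJ\,\delta_i\to\frac{r-s}2\qquad(J\to\infty).$$

Now divide all quantities in a complete cycle by $c$, and let $o(1)$ refer to $J\to\infty$.

- The targets receive $s$.
- The planner pays $\Gamma$ at most $\frac{s^2}2+s\sum_i\frac iJ\delta_i=\frac{rs}2+o(1)$.
- The Center pays the groups exactly $\frac12$, since each price interval $[(i-1)/J,i/J]$ is filled once.
- Step 3 costs at most $e\sum_i\frac iJ\big(\frac1J-\delta_i\big)+\frac{JK}c=es+o(1)+\frac{JK}c$, because $1-r+s=2s$.

The number of complete cycles differs from $V/(sc)$ by at most one. The interrupted cycle costs at most $\rho cs^2/2$. Choosing first $J$ and then $c$ large, we find that every number above
$$e-\frac{1-\rho rs}{2s}$$
is a rate. The decrement is positive and independent of $e$, so finitely many steps produce a negative rate.

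**Theorem 4.** *For every $d\ge1$, the factor $\rho_d$ in Theorem 2 is sharp for costs in $\mathcal F_d$ and restricted tenders, even with $C_t\in\{0,1\}$.*

## 4. The highest price under varying demand

Return to arbitrary increasing, strongly convex costs and open tenders. Under lowest-price orders a price rises only when it is minimal, and then by at most $hC$. Lemma 2 with $Q=\operatorname{Peak}(z)$ therefore gives
$$\operatorname{Peak}(y)\le Q+(H_n-1)(Q+2hC)+hC\le H_n(Q+2hC).$$

For the lower estimate we use open purchases and resets, with $d=1$. We claim that for each $L<H_n$ there is a scenario on $n$ firms in which the planner's prices never exceed $1$ and all the Center's prices end at least at $L$. For $n=1$, purchase the volume $1$.

Given such a scenario on $n$ firms, let $\Lambda$ be the Center's highest price in it. Add one firm of higher rank. Repeatedly reset the old firms and run the old scenario, with the planner ignoring the new firm. Let $\delta$ be the volume that the new firm receives from the Center in one run.

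Water-filling is monotone in the initial prices and in the volume. So during this run the old firms' prices are at most what they would be without the new firm. Their total shortfall is at most $\delta$: in a purchase it grows by the diverted volume, and a reset cannot increase it. Hence they all end at least at $L-\delta$. So does the new firm, which is always among the most expensive.

The new firm's price never falls. It rises only to the level of a purchase, which is at most $\Lambda$. Therefore $\delta\to0$ over successive runs.

After a late run, purchase the volume $1$, which the planner places with the new firm. All the Center's prices become at least $L-\delta+\frac1{n+1}$. This completes the induction, and Lemma 3 gives the result.

**Theorem 5.** *For $n$ firms with increasing, $\mu$-strongly convex costs and any plan with open tenders, all orders $z$ satisfy*
$$\operatorname{Peak}(y)\le H_n\big(\operatorname{Peak}(z)+2hC\big).$$
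*For every $n$ the factor $H_n$ is sharp, even for costs $a_kx^2/2$ and plans with $C_t\in\{0,1\}$.*

So for quadratic costs the loss in the bill stays bounded as the market grows, while the loss in the highest price does not.

## 5. Numerical illustration

The table lists the optimal factors for the bill. The experiments of [1] use costs with $d=1$ and $d=3$.

| Costs | Constant demand, open tenders | Varying demand, open tenders | Varying demand, restricted tenders |
|---|---|---|---|
| quadratic, $d=1$ | $4/3$ | $4$ | $4$ |
| cubic, $d=2$ | $\approx1.626$ | in $[4,\rho_2]$ | $\rho_2=2+\sqrt5$ |
| quartic, $d=3$ | $\approx1.896$ | in $[4,\rho_3]$ | $\rho_3\approx4.613$ |

The constructions in Section 3 need many firms of very different sizes, but the effect is visible with two. In the limiting model, take firms of ranks $1$ and $2$. Purchase $1$, reset the first firm, and purchase $2$. The Center's prices pass through $(\frac12,\frac12)$, $(0,\frac12)$ and $(\frac54,\frac54)$, and it pays $\frac{27}{16}$. A planner who orders $(1,0)$ and then $(1,1)$ pays $\frac32$ and never sees a price above $1$.

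For $d\ge2$, varying demand and open tenders, we have not determined the exact factor. By Theorems 1–3 it lies between $\max\{4,\alpha_d\}$ and $\rho_d$. Both bounds are $(1+o(1))\,d/\ln d$ as $d\to\infty$, since $1-\beta$ and the root $s$ of $s=(1-s)^d$ are both asymptotic to $(\ln d)/d$.
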